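# Counting Answers with Neuro-Relational Programs: Exact Limits of Arity, Guards and Row-Ids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-Relational Programs (NRPs) are non-recursive Datalog programs whose facts carry vector embeddings. Soeteman et al. separated zero-ary, monadic and frontier-guarded NRPs, and compiled frontier-guarded programs into monadic ones over databases with ordered row-ids. We determine, for every union of conjunctive queries without constants or equalities, which of these fragments can count its distinct answers. For arbitrary transformation functions, the least arity of a counting program is the largest number of answer variables attached to one connected block of quantified variables in the minimized query. The arity hierarchy is therefore strict at every level, and it remains so on simple graphs. With rational ReLU networks as transformations, a monadic program counts the answers over ordered row-ids exactly when a frontier-guarded program counts them without row-ids. The compilation thus cannot be extended to even one more such query. Without the order, a strictly smaller class remains, which we also characterize. Finally, for every $k\ge1$, we give a first-order sentence over a schema of arity $k+1$ that no $k$-ary rational ReLU program computes, even on ordered databases with arbitrary built-in relations. All lower bounds are unconditional.

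## 1 Introduction

A neural architecture for relational data has to decide which objects receive an embedding: the database as a whole, its values, its rows, or arbitrary tuples. This choice largely determines the memory that the model uses. The Neuro-Relational Programs of Soeteman et al. [1] turn it into a syntactic restriction on rules. Zero-ary programs correspond to non-adaptive query algorithms and monadic programs to Deep Homomorphism Networks (DHNs). Unrestricted ReLU programs capture uniform $\mathrm{TC}^0$ over ordered databases.

Two results of [1] compare these choices. Frontier-guarded programs, which embed projections of rows, are strictly stronger than monadic ones. Monadic programs nevertheless simulate them once the rows have linearly ordered identifiers. This leaves open whether arities beyond two add power, whether ordered row-ids also simulate unguarded rules, and whether the order is needed. Familiar lower bounds do not answer these questions. Rule bodies have unrestricted size, so even zero-ary programs are not bounded by any level of the Weisfeiler–Leman hierarchy.

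In this paper we answer all three questions by studying one basic task, counting the distinct answers of a union of conjunctive queries (UCQ). The quantified variables of a minimized UCQ split into connected blocks, and the answer variables adjacent to a block form its *frontier*. We show that:

- *$k$-ary NRPs* count the answers exactly when every frontier has at most $k$ variables, and *frontier-guarded NRPs* do so exactly when every frontier lies in an atom. This holds for arbitrary transformations (Section 4).
- *Monadic rational ReLU NRPs over ordered row-ids* count the answers exactly when every frontier lies in an atom. Over *unordered row-ids*, they do so exactly when every frontier with two or more variables lies in an atom without quantified variables (Section 5).
- *Over ordered databases*, rational ReLU NRPs of arity $k+1$ are strictly stronger than those of arity $k\ge1$, on a schema of arity $k+1$. No single arity bound therefore suffices to capture uniform $\mathrm{TC}^0$, or even first-order logic, on all schemas (Section 6).

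The main difficulty is the lower bound for ordered row-ids. The order removes every symmetry, and the program has a ReLU unit and a logarithmic-size number for every input row, which is enough space to store the whole input. We show that on $N$ rows each unit contributes only $O(\log\log N)$ to a measure of multiparty communication. We then show that every unguarded query can encode a problem of much larger measure than $N\log\log N$ in $N$ rows.

## 2 Related Work

*Fragments of NRPs.* DHNs were introduced in [2] and studied over databases in [3]. Zero-ary and monadic programs are separated by a result of Chen et al. [4] on isolated vertices. The next separation is [1, Theorem 5.14], whose proof analyzes a pattern-based Weisfeiler–Leman test. Section 4 obtains these two separations and all higher ones from one argument. Our program for ordered row-ids uses the least-row technique of [1, Theorem 5.15].

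*Counting answers.* Blocks and frontiers underlie the complexity classifications of Durand and Mengel [5] and Chen and Mengel [6]. Our width is essentially the strict star size of [6], and our interpolation by cloning follows [6, 7]. The closest expressiveness result is due to Göbel, Goldberg and Roth [8]. They determine the Weisfeiler–Leman dimension of counting answers on graphs, using the construction of Cai, Fürer and Immerman [9] over many copies of the quantified variables. Section 4 uses a gadget of this kind and a bijection argument in the style of Hella [10]. The bounds of [8] concern a fixed number of variables and unordered graphs. Ours allow arbitrarily many variables per rule and, in Sections 5.1 and 6, an order.

*Communication and identifiers.* Lower bounds for GNNs with identifiers appear in [11, 12]. They concern message passing along edges, whereas an NRP rule can multiply embeddings across any fixed pattern. We therefore use the number-on-the-forehead model, with the discrepancy bound of Babai, Nisan and Szegedy [13] and a complex version of the cylinder norm [14]. Its use against low-degree threshold gates goes back to Håstad and Goldmann [15] and Nisan [16]. Lemma C.1 is a norm version, for a constant number of players, of the linear bound for disjointness by Rao and Yehudayoff [17].

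*Combinatorial tools.* Our encoding of a relation by boxes rests on Erdős's box theorem [18] and parallels the decomposition of graphs into bicliques [19]. Cancelling contributions with an automorphism of prime order, as in Section 5.2, is familiar from modular homomorphism counting [20].

## 3 Programs and Counting Queries

We write $[n]=\{1,\dots,n\}$. Input databases are finite sets of facts of positive arity and carry no embeddings.

*NRPs.* We recall the definitions of [1]. An NRP is a finite sequence of rules. Each rule defines a new relation, an *IDB*, from the input relations and earlier IDBs. The facts of an IDB carry real vectors of a fixed dimension, possibly zero. There are three kinds of rule.

1. A *conjunction rule* $T(\mathbf x)\Leftarrow T_1(\mathbf x_1)\wedge\dots\wedge T_r(\mathbf x_r)$ derives $T(h(\mathbf x))$ for every match $h$ of its body. A match contributes the coordinatewise product of its body embeddings, with missing coordinates counted as 1. Contributions to the same head fact are summed.
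2. A *disjunction rule* $T(\mathbf x)\Leftarrow T_1(\mathbf x)\vee\dots\vee T_r(\mathbf x)$ takes a union and sums embeddings.
3. A *transformation rule* $T(\mathbf x)\langle\mu\rangle\Leftarrow T_1(\mathbf x)$ applies a function $\mu$ to each embedding.

The fact $\mathrm{True}_c()$ with embedding $(c)$ is always available. The last IDB, which is zero-ary in this paper, is the *output*. A *gated* program accepts if the output fact is derived and its embedding satisfies an acceptance policy. Our upper bounds use the policy "positive", and our lower bounds allow every policy.

*Syntactic restrictions.* An NRP is *$k$-ary* if all its IDBs have arity at most $k$, and *monadic* if it is 1-ary. It is *frontier-guarded* if the head variables of each rule, if any, occur together in a body atom. A *ReLU NRP* uses only feedforward ReLU networks with rational parameters as transformations. Otherwise transformations are arbitrary functions.

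*Row-ids.* The *row-id expansion* of a database replaces each fact $R(\mathbf a)$ by $R(r,\mathbf a)$, with a fresh value $r$ for each fact. An *ordered* expansion also contains a linear order $<$ on these values. A program computes a query *over (ordered) row-ids* if, given any (ordered) expansion of any database $D$, it returns the value of the query on $D$.

*Queries.* A UCQ $q(x_1,\dots,x_m)$, with $m\ge1$, is a disjunction of existentially quantified conjunctions of relational atoms without constants. Each disjunct contains all the distinct answer variables $x_1,\dots,x_m$. We also view a disjunct as a database whose values are its variables.

Consider homomorphisms that fix every answer variable. We call $q$ *reduced* if there is no such homomorphism between different disjuncts, and every such homomorphism from a disjunct to itself is an automorphism. Every UCQ is equivalent to a reduced one [21, 22].

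We study two queries derived from $q$. The query $\#q$ returns one fact with embedding $|q(D)|$. The Boolean query $\forall q$, to be computed by gated programs, uses fresh unary relations $U_j$ and is the first-order sentence
$$\forall x_1\dots x_m\,\big(U_1(x_1)\wedge\dots\wedge U_m(x_m)\to q(x_1,\dots,x_m)\big).$$

*Frontiers.* Join two quantified variables of a disjunct if they share an atom. The connected components are the *blocks*. The *atoms of a block* are those containing one of its variables, and its *frontier* is the set of answer variables in these atoms. An atom without quantified variables is *free*.

- The *width* of $q$ is the largest size of a frontier, or 0 if there is no block.
- $q$ is *guarded* if every frontier is contained in an atom of its disjunct.
- $q$ is *freely guarded* if every frontier of size at least two is contained in a free atom of its disjunct.

**Example 3.1.** The following queries are reduced and have width two:
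$$\begin{aligned}q_{\rm tri}(x_1,x_2)&=E(x_1,x_2)\wedge\exists y\,(E(x_1,y)\wedge E(x_2,y)),\\ q_{\rm proj}(x_1,x_2)&=\exists y\,R(x_1,x_2,y),\\ q_{\rm join}(x_1,x_2)&=\exists y\,(R(x_1,y)\wedge S(x_2,y)).\end{aligned}$$
The first is freely guarded, the second is guarded but not freely guarded, and the third is unguarded.

### 3.1 Programs That Count

The natural program stores the projection of each block onto its frontier and then counts the matches of a quantifier-free body. Its variants give the following upper bounds.

**Proposition 3.2.** *For every UCQ $q$, both $\#q$ and $\forall q$ are computed by:*

1. *a $k$-ary ReLU NRP, if $q$ has width at most $k$;*
2. *a frontier-guarded ReLU NRP, if $q$ is guarded;*
3. *a monadic ReLU NRP over row-ids, if $q$ is freely guarded;*
4. *a monadic ReLU NRP over ordered row-ids, and a monadic NRP with ReLU networks and reciprocals over row-ids, if $q$ is guarded;*
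5. *a monadic NRP with arbitrary transformations over ordered row-ids, in every case.*

### 3.2 Box Databases

Our classifications share one construction. Let $q$ be reduced and fix a disjunct $q_*$. Let $C$ be a union of one or more blocks of $q_*$ with the same nonempty frontier $B$. Call the atoms of these blocks *$C$-atoms*.

Choose finite nonempty sets $X_b$ for $b\in B$, and let $X=\prod_b X_b$. A *box* is a product of nonempty subsets of the $X_b$. Given a finite family $(A^i)_{i\in I}$ of boxes, define assignments for $u\in X$ and $i\in I$ by
$$h_{u,i}(v)=\begin{cases}(v,u_v)&v\in B,\\ (v,i)&v\in C,\\ v&\text{otherwise.}\end{cases}$$
We write $h_u$ where $i$ is irrelevant. The *box database* $D$ contains

- $h_u(\alpha)$, for every non-$C$-atom $\alpha$ of $q_*$ and every $u\in X$;
- $h_{u,i}(\alpha)$, for every $C$-atom $\alpha$, every $i\in I$ and every $u\in A^i$.

The *fiber* $F_v$ is the set of all values $h_{u,i}(v)$. The tuples $\mathbf a_u=h_u(x_1,\dots,x_m)$ enumerate $F_{x_1}\times\dots\times F_{x_m}$.

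Let $D^U$ extend $D$ by interpreting $U_j$ as $F_{x_j}$. For $w\in[m+1]^m$, obtain $D^w$ by replacing each element of $F_{x_j}$ with $w_j$ numbered twins. Each fact is replaced by all facts obtained by choosing a twin in each affected position.

**Lemma 3.3.**

1. *$\mathbf a_u\in q(D)$ iff $u$ lies in one of the boxes. Hence $D^U\models\forall q$ iff the boxes cover $X$.*
2. *Whether the boxes cover $X$ is determined by $|X|$ and the numbers $|q(D^w)|$ for $w\in[m+1]^m$.*

## 4 Bounded-Arity and Frontier-Guarded Programs

On databases without row-ids or order, the natural program has the least possible arity for every query.

**Theorem 4.1.** *Let $q$ be a reduced UCQ, let $Q$ be $\#q$ or $\forall q$, and let $k\ge0$. Then:*

1. *$Q$ is computed by a $k$-ary NRP iff $q$ has width at most $k$.*
2. *$Q$ is computed by a frontier-guarded NRP iff $q$ is guarded.*

*Both equivalences hold for arbitrary transformations and for ReLU NRPs.*

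For the lower bounds, the values of the frontier variables are long bit vectors. A tuple of vectors is uncovered exactly when its sum is zero. Changing the parity of one fiber eliminates all uncovered tuples. If an IDB fact omits a frontier variable, this change can be moved to a bit position that a given match does not inspect. The argument adapts to graphs.

**Corollary 4.2.** *Let $k\ge0$. On simple graphs, the first-order property "any $k+1$ vertices, not necessarily distinct, have a common neighbor" is computed by a gated $(k+1)$-ary ReLU NRP. It is not computed by any gated $k$-ary NRP, even with arbitrary transformations.*

The sentence $\forall q_{\rm tri}$ separates frontier-guarded from monadic programs, and $\forall q_{\rm join}$ separates binary from frontier-guarded programs. The queries $\exists y\,R(x_1,\dots,x_{k+1},y)$ show that frontier-guarded programs have a strict arity hierarchy of their own.

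## 5 Monadic Programs and Row-Ids

### 5.1 Ordered Row-Ids

We next show that the compilation of [1, Theorem 5.15] is optimal for each UCQ individually.

**Theorem 5.1.** *Let $q$ be a reduced UCQ and let $Q$ be $\#q$ or $\forall q$. Then*

> *$Q$ is computed by a monadic ReLU NRP over ordered row-ids iff $q$ is guarded.*

Suppose that a frontier of size $t$ lies in no atom. A constant number of players hold subsets of $[n]^t$ and ask whether these cover $[n]^t$. This problem has communication measure $\Omega(n^t)$. A box with sides of size $a$ covers $a^t$ points but costs only $O(a^{t-1})$ rows, since every atom omits a frontier variable. We can decompose the sets so that the database has $O(n^t/a)$ rows while $\log\log n=O(\log a)$. A monadic ReLU program would then give measure $O(n^t\log a/a)$, a contradiction for large $a$.

By [1, Theorem 5.5], the lower bound also applies to DHNs with rational ReLU and product transformations, with the output read at the least row-id.

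**Remark 5.2.** An acyclic conjunctive query is free-connex exactly when any two answer variables joined by a path through quantified variables share an atom [23]. In an acyclic query, pairwise adjacent variables lie in a common atom. Among reduced acyclic conjunctive queries, Theorem 5.1 therefore singles out precisely the free-connex ones.

### 5.2 Unordered Row-Ids

The order selects one row among those with the same projection. ReLU programs cannot do without it unless a free atom makes this selection for them.

**Theorem 5.3.** *For every reduced UCQ $q$:*

1. *$\#q$ is computed by a monadic ReLU NRP over row-ids iff $q$ is freely guarded.*
2. *$\#q$ is computed by a monadic NRP with arbitrary transformations over row-ids iff $q$ is guarded.*

For the first lower bound, we repeat every witness $p$ times for a large prime $p$. On a family of highly symmetric inputs, the output of a ReLU program then takes boundedly many values modulo $p$, while the true count takes arbitrarily many.

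In particular, counting the distinct pairs in two columns of a ternary table requires the order. The order in [1, Theorem 5.15] is thus necessary for ReLU programs (Remark C.5).

### 5.3 Putting everything together

The table lists the reduced UCQs $q$ for which $\#q$ is computable. Every entry is exact.

| Programs | Input | ReLU transformations | Arbitrary transformations |
|---|---|---|---|
| $k$-ary | plain | width $\le k$ | width $\le k$ |
| frontier-guarded | plain | guarded | guarded |
| monadic | row-ids | freely guarded | guarded |
| monadic | ordered row-ids | guarded | all |

## 6 Bounded Arity and $\mathrm{TC}^0$

An *ordered database* has a linear order on its active domain. Over such databases, ReLU NRPs with simple acceptance policies capture uniform $\mathrm{TC}^0$ [1, Corollary 6.5]. We show that this requires unbounded arity. By *built-in relations* we mean finitely many extra input relations, of any arity, that depend only on the size of the ordered domain. Let
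$$q_k(x_1,\dots,x_{k+1})=\exists y\,\big(R(x_1,\dots,x_k,y)\wedge S(x_{k+1},y)\big).$$

**Theorem 6.1.** *For every $k\ge1$, the sentence $\forall q_k$ is computed by a gated $(k+1)$-ary ReLU NRP. It is not computed by any gated $k$-ary ReLU NRP over ordered databases, even with arbitrary built-in relations.*

**Remark 6.2.** The schema of $q_k$ has arity $k+1$. A $k$-ary ReLU program can evaluate a constant-depth majority circuit with $O(n^k)$ gates whose wiring is built in. Over a schema of arity $k$, inputs have $O(n^k)$ bits. Proving Theorem 6.1 for such a schema would therefore give a superlinear gate lower bound for majority circuits of every constant depth.

## 7 Conclusion

The frontiers of a UCQ determine which of the fragments in Section 5.3 can count its answers. Without identifiers, neither larger rule bodies nor stronger transformations compensate for missing arity. For counting answers with monadic ReLU programs, ordered row-ids supply exactly the power of frontier-guarded rules.

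We leave two questions open. The first is whether the arity hierarchy of ReLU NRPs is infinite over ordered databases of one fixed schema. The second is whether Theorem 5.3(1) also holds for the sentence $\forall q$.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

By inclusion–exclusion, $\#q$ is an integer linear combination of the counts for conjunctions of disjuncts, with quantified variables renamed apart. These conjunctions inherit the width bound, guardedness and free guardedness. Adding the atoms $U_j(x_j)$ also preserves these properties, and $\forall q$ holds iff
$$1+\#\Big(q\wedge\bigwedge_jU_j(x_j)\Big)-\#\Big(\bigwedge_jU_j(x_j)\Big)>0.$$
Zero-ary transformation and disjunction rules form linear combinations. A disjunction with zero-valued facts turns an absent count into 0. For (1)–(4), it thus suffices to count the answers of one conjunctive query, which need not be reduced.

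(1) For each block $C$ with frontier $\mathbf b$, define $T_C(\mathbf b)$ by the rule whose body consists of the atoms of $C$. This IDB has embedding dimension zero. The final rule has a zero-ary head. Its body contains $\mathrm{True}_1()$, the free atoms and all $T_C(\mathbf b)$. Its matches are exactly the answers.

(2) Choose an atom containing $\mathbf b$, and rename its other variables to fresh ones, obtaining $\gamma(\mathbf b,\mathbf v)$. Add this atom to the rule for $T_C$. The rule is now guarded, and no answer is lost because the query implies $\exists\mathbf v\,\gamma$.

(3) Give each atom its own row-id variable. In a free atom, the answer determines its value. Treat frontiers of size at most one as in (1). For any other block, choose a free atom containing the frontier, with row-id variable $r$. Add this atom to the rule for $T_C$, and use $T_C(r)$ in place of $T_C(\mathbf b)$.

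(4) Again give each atom a row-id variable. Define $T_C(r)$ from $\gamma(r,\mathbf b,\mathbf v)$ and the atoms of $C$. In the final body use
$$\gamma(r,\mathbf b,\mathbf v)\wedge T_C(r)\wedge W_C(r),$$
with $r,\mathbf v$ fresh for each block. Every answer contributes 1, provided that the scalar embeddings $W_C(r)$ sum to 1 over each group of $\gamma$-rows with the same value of $\mathbf b$.

With an order, count for each $\gamma$-row $r$ the matches of $\gamma(r,\mathbf b,\mathbf v)\wedge\gamma(r',\mathbf b,\mathbf v')\wedge r'<r$, and apply $e\mapsto\mathrm{ReLU}(1-e)$. Without an order, omit $r'<r$ and apply $e\mapsto1/e$.

(5) Compute the number $N$ of rows and the rank $\rho(r)\in\{0,\dots,N-1\}$ of each row. For each position of a relation $R$ and each position of a relation $S$, sum $2^{\rho(r)}\cdot2^{N\rho(r')}$ over the $R$-rows $r$ and $S$-rows $r'$ that agree in these positions. Together with $N$, the binary expansions of these sums determine the database up to isomorphism. Collect the numbers in one vector and let a final transformation return the result. ∎

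### A.2 Proof of Lemma 3.3

Let $\pi$ send each fiber $F_v$ to $v$. It is a homomorphism from $D$ to $q_*$ that sends each fact to the atom generating it.

(1) If $u\in A^i$, then $h_{u,i}$ is a match with answer $\mathbf a_u$. Conversely, let $g$ be a match of some disjunct with this answer. Then $\pi\circ g$ fixes the answer variables. As $q$ is reduced, the disjunct is $q_*$ and $\pi\circ g$ is an automorphism. After precomposing $g$ with its inverse, we may assume that $\pi\circ g$ is the identity.

Take one block contained in $C$. For each atom $\alpha$ of this block, $g(\alpha)=h_{u',i}(\alpha)$ for some $i$ and some $u'\in A^i$. Since the block is connected, $i$ is the same for all its atoms. Each $b\in B$ occurs in one of them, so $u_b$ belongs to the $b$-side of $A^i$. Thus $u\in A^i$.

(2) A tuple is an answer in $D^w$ iff forgetting the twin numbers gives an answer in $D$. Therefore
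$$|q(D^w)|=\sum_{\mathbf a\in q(D)}\ \prod_{j=1}^m w_j^{\,|\{i\,:\,a_i\in F_{x_j}\}|}.$$
This polynomial has degree at most $m$, so its values on $[m+1]^m$ determine it. Its coefficient $K$ at $w_1\cdots w_m$ counts the answers $\mathbf a$ for which $\pi(\mathbf a)$ is a permutation of $(x_1,\dots,x_m)$.

Let $\kappa$ be the number of such permutations that are answers of $q$ on the database $q_*$. The identity is one of them. Each has exactly $|X|$ preimages under $\pi$, and $\pi$ maps answers to answers. Hence $K\le\kappa|X|$.

If equality holds, then every $\mathbf a_u$ is an answer, and the boxes cover $X$ by (1). Conversely, suppose that they cover $X$. Every $u$ then has a homomorphism $h_{u,i}:q_*\to D$, and these send the $\kappa$ permutations to $\kappa|X|$ distinct answers. So the boxes cover $X$ iff $K=\kappa|X|$. ∎

## B Proofs for Section 4

### B.1 Two Indistinguishable Databases

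Fix a block $C$ with nonempty frontier $B$, a variable $b_*\in B$ and an integer $\ell\ge2$. We define box databases $D_0$ and $D_1$. In both, $X_b$ consists of the even-weight vectors of $\mathbb F_2^\ell$, except that in $D_1$ the set $X_{b_*}$ consists of the odd-weight vectors. For each $j\in[\ell]$ and each odd-weight $e\in\mathbb F_2^B$, there is a box
$$A^{j,e}=\{u\in X: u_b(j)=e_b\text{ for all }b\in B\}.$$
A point $u$ is uncovered iff $\sum_bu_b=0$. In $D_0$ the all-zero point is uncovered. In $D_1$ the sum always has odd weight, so every point is covered. The size $|X|$ is the same in both.

Let $(G_0,G_1)$ be $(D_0^U,D_1^U)$, or $(D_0^w,D_1^w)$, or the row-id expansions of one of these pairs. We use each fact as its own row-id. The *elements* of $G_c$ are all fiber elements, or their twins, and any row-ids.

Give $(b,v)$ the *support* $\{b\}$, give $(y,(j,e))$ the support $\{j\}$, and give other fiber elements empty support. Twins inherit supports. The support of a tuple or fact is the union of the supports of its entries, and a row-id has the support of its fact. Each element has at most one index $j$ in its support.

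For $M\in\mathbb F_2^{B\times[\ell]}$, write $M_b\in\mathbb F_2^\ell$ and $M^j\in\mathbb F_2^B$ for its slices. Define the involution $\sigma_M$ by
$$(b,v)\mapsto(b,v+M_b),\qquad(y,(j,e))\mapsto(y,(j,e+M^j)).$$
It fixes the other fiber elements, keeps twin numbers, and acts entrywise on tuples, facts and row-ids. It preserves supports.

Call $M$ *admissible* for a tuple or fact if $M_{b_*}$ has odd weight, all other $M_b$ have even weight, and $M^j$ has even weight for every $j$ in the support. By the definition of the boxes, $\sigma_M$ sends a fact of $G_c$ to a fact of $G_{1-c}$ whenever $M$ is admissible for it.

For a tuple $\mathbf a$ of $G_0$, write $\mathbf a\sim\mathbf a'$ if $\mathbf a'=\sigma_M(\mathbf a)$ for an admissible $M$. Related tuples satisfy the same equalities and input facts, and their corresponding subtuples are related. The empty tuples are related.

**Lemma B.1.** *Suppose that $\mathbf a\sim\mathbf a'$, that some $b\in B$ is outside the support of $\mathbf a$, and that $|\mathbf a|+s<\ell$. Then there is a bijection $f$ from the $s$-tuples of $G_0$ to those of $G_1$ with $\mathbf a\mathbf c\sim\mathbf a'f(\mathbf c)$ for all $\mathbf c$.*

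*Proof.* Let $M$ witness $\mathbf a\sim\mathbf a'$. The entries $M_{bj}$ with $j$ outside the support of $\mathbf a$ do not affect $\sigma_M(\mathbf a)$. Change these entries so that every $M^j$ has even weight, and call the result $M'$. The total weight has changed from odd to even, so $M'_b$ and $M_b$ have opposite parities.

For $j$ outside the support of $\mathbf a$, let $M'[j]$ be $M'$ with entry $(b,j)$ flipped. This matrix is admissible for every tuple whose support omits $j$, and $\sigma_{M'[j]}(\mathbf a)=\mathbf a'$.

Given $\mathbf c$, let $j$ be the least index outside the support of $\mathbf a\mathbf c$, and put $f(\mathbf c)=\sigma_{M'[j]}(\mathbf c)$. Since supports are preserved, the same formula defines the inverse of $f$. ∎

**Lemma B.2.** *Let $\Pi$ be an NRP. Suppose that $\ell$ exceeds the head arity plus the number of variables in each rule. If no IDB fact derived on $G_0$ or $G_1$ has all of $B$ in its support, then $\Pi$ has the same output on $G_0$ and $G_1$.*

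*Proof.* We prove the following by induction on the rules: if $\mathbf a\sim\mathbf a'$, then $T(\mathbf a)$ is derived on $G_0$ iff $T(\mathbf a')$ is derived on $G_1$, with the same embedding. This is immediate for disjunction and transformation rules.

Consider a conjunction rule with $s$ variables. If the support of $\mathbf a$ contains $B$, neither fact is derived. Otherwise, apply Lemma B.1 and read $s$-tuples as assignments. An assignment $\mathbf c$ sends the head to $\mathbf a$ iff $f(\mathbf c)$ sends it to $\mathbf a'$. The two assignments send each body atom to related tuples. By induction, $f$ therefore pairs the matches for the two head facts and preserves all body embeddings.

The claim for the empty tuple proves the lemma. ∎

### B.2 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* The upper bounds are in Proposition 3.2. For the lower bounds, we verify the hypothesis of Lemma B.2 on the pairs without row-ids, for large $\ell$.

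For (1), choose a frontier $B$ with $|B|>k$. The support of a tuple of length at most $k$ cannot contain $B$.

For (2), choose a frontier $B$ contained in no atom. Then $|B|\ge2$, and the support of every input fact omits a member of $B$. By induction on a frontier-guarded program, the entries of any IDB fact of positive arity occur together in an input fact. Its support thus omits a member of $B$ as well.

In both cases, the program has equal outputs on $D_0^U,D_1^U$ and on each pair $D_0^w,D_1^w$. Only the boxes of $D_1$ form a cover. By Lemma 3.3, the program computes neither $\forall q$ nor $\#q$. ∎

*Proof of Corollary 4.2.* Represent graphs by a vertex relation $V$ and a symmetric edge relation $E$. Let $q=\exists y\bigwedge_{b\in B}E(b,y)$ with $|B|=k+1$. The property is $\forall q$ with each $U_j$ replaced by $V$, which gives the upper bound.

Make the edges of $D_0$ and $D_1$ undirected. For each $b\in B$, add $k+2$ new vertices, each adjacent to all other vertices outside $F_b$. The new vertices have empty support and are fixed by every $\sigma_M$. Related tuples still satisfy the same facts, so Lemmas B.1 and B.2 apply unchanged. For large $\ell$, a given $k$-ary program does not distinguish the two graphs.

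A $(k+1)$-tuple that misses some $F_b$ has a common neighbor among the new vertices for $b$. Any other $(k+1)$-tuple is a rearrangement of some $\mathbf a_u$, and it has a common neighbor iff $u$ is covered. Thus only the second graph has the property. ∎

## C Proofs for Section 5

### C.1 The Cylinder Norm

Let $P\ge2$ and let $Z=Z_1\times\dots\times Z_P$ be finite. A *cylinder product* is a function $\chi=\chi_1\cdots\chi_P$, where $\chi_p:Z\to\mathbb C$ has modulus at most 1 and does not depend on $z_p$. Let $\|f\|$ be the infimum of $\sum_i|\lambda_i|$ over all ways of writing $f$ as a linear combination of cylinder products with coefficients $\lambda_i$. Then
$$\|f+g\|\le\|f\|+\|g\|,\qquad\|fg\|\le\|f\|\,\|g\|.$$

We use the inequality of [13], which follows from $P$ applications of Cauchy–Schwarz. For a real function $H$, a cylinder product $\chi$, and independent uniform $z,z^0,z^1\in Z$,
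$$\big|\mathbb E[H(z)\chi(z)]\big|^{2^P}\le\mathbb E\prod_{\varepsilon\in\{0,1\}^P}H(z_1^{\varepsilon_1},\dots,z_P^{\varepsilon_P}).\tag{1}$$

For subsets $z_1,\dots,z_P$ of a finite set $X$, let $\mathrm{Cover}_X(z)$ be 1 if their union is $X$, and 0 otherwise.

**Lemma C.1.** $\log_2\|\mathrm{Cover}_X\|\ge\big\lfloor|X|/2^{P4^P}\big\rfloor$.

*Proof.* Let $s$ denote the right-hand side and put $L=4^P$. For $v_1,\dots,v_P\in\mathbb F_2^L$, define
$$g(v)=\sum_{j=1}^L\prod_{p=1}^Pv_p(j)\in\mathbb F_2.$$
Identify $[s]\times g^{-1}(1)$ with a subset of $X$. Given $\xi_p=(\xi_{p,1},\dots,\xi_{p,s})\in(\mathbb F_2^L)^s$, let $z_p$ be $X$ without the points $(i,v)$ that satisfy $v_p=\xi_{p,i}$.

A point $(i,v)$ is uncovered iff $v=(\xi_{1,i},\dots,\xi_{P,i})$. So $\mathrm{Cover}_X$ becomes the indicator $F(\xi)$ that all the values $g_i=g(\xi_{1,i},\dots,\xi_{P,i})$ vanish. This substitution preserves cylinder products, and hence $\|F\|\le\|\mathrm{Cover}_X\|$.

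Let $H=\prod_i(-1)^{g_i}$. Since $\mathbb E[(-1)^g]=(1-2^{1-P})^L\ge0$, each $g_i$ vanishes with probability at least $1/2$. Thus $\mathbb E[HF]=\mathbb E[F]\ge2^{-s}$.

Now apply (1) to $H$. Summing one of the $Ls$ monomials over all $\varepsilon$ gives $\prod_p(\xi^0_{p,i}(j)+\xi^1_{p,i}(j))$. These products are independent, and each equals 1 with probability $2^{-P}$. Every cylinder product therefore satisfies
$$|\mathbb E[H\chi]|\le(1-2^{1-P})^{Ls/2^P}\le e^{-2s}\le4^{-s}.$$
It follows that $2^{-s}\le4^{-s}\|F\|$. ∎

A real function on $Z$ has *degree at most $d$* if it is a sum of real functions that each depend on at most $d$ of the $z_p$. Sums preserve degree bounds, and products add them.

**Lemma C.2.** *Let $K\ge1$ be an integer and let $f:Z\to\{-K,\dots,K\}$ have degree less than $P$. For every interval $J$, the indicator of $f(z)\in J$ has norm at most $2+\ln K$.*

*Proof.* Put $M=2K+1$. Each summand of $f$ omits some $z_p$, so $\exp(2\pi\mathrm i\,jf/M)$ is a cylinder product for every $j$.

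Expand the indicator of $J\cap\{-K,\dots,K\}$ in the characters of $\mathbb Z_M$. The coefficient at frequency 0 has modulus at most 1. For $0<|j|\le K$, summing a geometric series bounds the modulus of the coefficient by $1/(M|\sin(\pi j/M)|)\le1/(2|j|)$. The moduli sum to at most $1+\sum_{j=1}^K1/j\le2+\ln K$. ∎

### C.2 The Norm of a ReLU Program

A family $(D(z))_{z\in Z}$ of databases is *local of size $N$* if all its values come from one set $W$ of size $N$, and the presence of each possible fact depends on at most two of the $z_p$. By enlarging $W$, we may assume that $N\ge16$.

**Lemma C.3.** *For every $k$-ary ReLU NRP $\Pi$ with $k\ge1$, there is a $P\ge2$ with the following property. Suppose that $F:Z_1\times\dots\times Z_P\to\{0,1\}$ is determined by the outputs of $\Pi$ on $r$ local families of size $N$. Then*
$$\|F\|\le2^{O(N^k\log\log N)},$$
*where the constant depends only on $\Pi$ and $r$.*

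*Proof.* Consider one family. For each IDB $T$ and each tuple $\mathbf a$ over $W$, introduce a *test* asking whether $T(\mathbf a)$ is derived. If $T$ comes from a transformation rule, also introduce a test for each ReLU unit, asking whether its input at $\mathbf a$ is positive. Here we feed the network the zero vector when the body fact is absent. There are $O(N^k)$ tests.

For any assignment $\tau$ of bits to the tests, define the *frozen run* on $D(z)$ as follows. An IDB fact counts as present iff its bit is 1. A ReLU unit multiplies its input by its bit. Absent facts have zero embeddings, and all other arithmetic is unchanged.

In the frozen run, each test has a *value*. For a ReLU test, this is the input of the unit. For a presence test, it is the number of matches of the conjunction rule with that head, or the number of present body facts for the other two rule types.

Every test value and embedding coordinate is built from indicators of input facts in a bounded number of stages. A stage takes products of boundedly many terms, sums of $N^{O(1)}$ terms, fixed rational affine combinations, or products with bits of $\tau$. The input indicators have degree at most two. By induction, there are constants $d,c,K_0$, depending only on $\Pi$, such that all these functions of $z$

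- have degree at most $d$;
- take values in $\frac1{K_0}\mathbb Z$;
- have modulus at most $N^c$.

Set $P=\max(2,d+1)$.

The actual run has test outcomes $\tau$ iff, in the run frozen at $\tau$, each test value is positive exactly when its bit is 1. Indeed, the two runs agree up to the first test whose actual outcome differs from its bit. If there is no such test, they agree throughout.

For a fixed $\tau$ and output $o$, the event "the outcomes are $\tau$ and the output is $o$" is thus empty or a conjunction of $O(N^k)$ interval conditions on frozen values. After scaling by $K_0$, Lemma C.2 bounds the norm of each condition by $O(\log N)$. Multiplying these bounds and summing over the $2^{O(N^k)}$ choices of $\tau$, we find that the event "the output is $o$" has norm at most $2^{O(N^k\log\log N)}$.

There are only $N^{O(1)}$ possible outputs. Hence $F$ is a sum of $N^{O(r)}$ products of $r$ such indicators, which proves the bound. ∎

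### C.3 Proof of Theorem 5.1

**Lemma C.4.** *Let $t,a\ge2$ and $n=t\,a^{a^t+2}$. Every subset of $[n]^t$ is a union of at most $n^t/a^t$ boxes with all sides of size $a$, together with at most $n^t/a$ single points.*

*Proof.* It suffices to find such a box in every set $S$ of density at least $1/a$. We can then remove disjoint boxes until fewer than $n^t/a$ points remain.

Sample $a$ values in each of the first $i$ coordinates and one value in each remaining coordinate, all independently and uniformly. Let $\delta_i$ be the probability that the product of the sampled sets lies in $S$. Conditioning on the samples outside coordinate $i$ and applying Jensen's inequality gives $\delta_i\ge\delta_{i-1}^a$. As $\delta_0\ge1/a$, we obtain $\delta_t\ge a^{-a^t}$.

The probability of a repeated sample in some coordinate is at most $t\binom a2/n<a^{-a^t}$. So some product contained in $S$ has all sides of size $a$. ∎

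*Proof of Theorem 5.1.* The upper bound is Proposition 3.2(4). Suppose that a monadic ReLU NRP $\Pi$ computes $Q$ over ordered row-ids, and that some block $C$ has a frontier $B$ contained in no atom. Then $t=|B|\ge2$. Take $P$ from Lemma C.3. All implicit constants below depend only on $q$ and $\Pi$.

Let $a$ be large, take $n$ from Lemma C.4, and put $X=[n]^B$. Fix a decomposition as in that lemma for each subset of $X$, regarding single points as boxes. For $z_1,\dots,z_P\subseteq X$, let $D(z)$ be the box database of all boxes in the decompositions of the $z_p$. Index the boxes of $z_p$ by $(p,1),(p,2),\dots$. These boxes cover $X$ iff $\mathrm{Cover}_X(z)=1$.

Every atom omits a variable of $B$. A non-$C$-atom therefore generates at most $n^{t-1}\le n^t/a$ facts. A $C$-atom generates at most $a^{t-1}$ facts per large box and one per single point, hence at most $2n^t/a$ facts for each $p$.

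Each of the databases $D(z)^U$ and $D(z)^w$ thus splits into $P+1$ disjoint parts with $O(n^t/a)$ facts each. One part is independent of $z$, and part $p$ is determined by $z_p$. All values come from a fixed set of size $O(n^t/a)$.

Reserve a separate pool of $O(n^t/a)$ row-ids for each part, and number the facts of that part in a way that depends only on the part. Order the row-ids in use by restricting a fixed order on the pools. The presence of a data fact now depends on at most one $z_p$, and that of an order fact on at most two. These ordered expansions form local families of size $O(n^t/a)$.

By Lemma 3.3, the outputs of $\Pi$ on at most $(m+1)^m$ of these families determine $\mathrm{Cover}_X$. Since $\log\log n=O(\log a)$, Lemma C.3 gives
$$\log_2\|\mathrm{Cover}_X\|=O\Big(n^t\,\frac{\log a}{a}\Big).$$
Lemma C.1 gives $\log_2\|\mathrm{Cover}_X\|=\Omega(n^t)$. This is a contradiction for large $a$. ∎

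### C.4 Proof of Theorem 5.3

Both upper bounds are in Proposition 3.2.

For the lower bound in (2), choose a frontier $B$ contained in no atom, and use the row-id expansions of Appendix B.1. No single element, whether a value or a row-id, has all of $B$ in its support. So Lemma B.2 applies to every monadic program for large $\ell$, and Lemma 3.3 shows that the program does not compute $\#q$.

For the lower bound in (1), suppose that $q$ is not freely guarded and that a monadic ReLU NRP $\Pi$ computes $\#q$ over row-ids. Choose a disjunct $q_*$ and, within it, an inclusion-maximal frontier $B$ that has size at least two and lies in no free atom. Let $C$ be the union of all blocks of $q_*$ with frontier $B$.

Every non-$C$-atom omits a variable of $B$. For a free atom this holds by the choice of $B$. If an atom of another block contained $B$, the frontier of that block would equal $B$ by maximality.

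*The databases.* Let $n$ be a positive integer and $p$ a prime, both chosen below. Put $X_b=\mathbb Z_n$. For $d\in[n]$, let $D_d$ have the singleton boxes $\{u\}$, indexed by $(u,i)$, where
$$\sum_{b\in B}u_b\in\{1,\dots,d\}\pmod n,\qquad i\in\mathbb Z_p.$$
As before, each fact serves as its own row-id.

The map $i\mapsto i+1$ induces an automorphism $\rho$ of order $p$ of the row-id expansion. Its fixed elements fall into the following *classes*: the fiber $F_v$ for each $v\notin C$, and the set of row-ids generated by each non-$C$-atom. The classes, and the input facts on fixed elements, do not depend on $d$ or $p$.

Translating $X$ by any vector with coordinate sum zero induces another automorphism. The coordinates of such a vector can be chosen freely on any proper subset of $B$. Since $|B|\ge2$ and every non-$C$-atom omits a variable of $B$, these automorphisms act transitively on each class.

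*Profiles.* The *profile* of $d$ records, for the empty tuple and for each class, which IDB facts are derived and which ReLU units have positive input there. It is well defined because NRPs are invariant under automorphisms. The number of possible profiles depends only on $q$ and $\Pi$.

Choose $n$ larger than this number. Then choose $p$ larger than all denominators of parameters of $\Pi$ and larger than the number of $m$-tuples of fixed elements. There are $d<d'$ with the same profile.

*Congruence.* All embeddings belong to the ring $\mathbb Z_{(p)}$ of rationals with denominators coprime to $p$. We claim that corresponding IDB facts on a fixed element or on the empty tuple have congruent embeddings modulo $p$ in the runs for $d$ and $d'$. We argue by induction on the rules.

- For a conjunction rule, $\rho$ permutes the matches of the head fact and preserves their contributions. Orbits of size $p$ contribute 0 modulo $p$. The remaining matches use only fixed elements. They are the same in both runs because the profiles agree, and their contributions are congruent by induction.
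- For a disjunction rule, the same body facts are present and have congruent embeddings.
- For a transformation rule, the same ReLU units are active. The network thus acts on both inputs as the same affine map over $\mathbb Z_{(p)}$.

In particular, $|q(D_d)|\equiv|q(D_{d'})|\pmod p$.

*The contradiction.* Let $N_d$ count the answers in $D_d$ that consist of fixed elements. As $\rho$ permutes the answers, $|q(D_d)|\equiv N_d\pmod p$, and likewise for $d'$. We have $D_d\subseteq D_{d'}$. By Lemma 3.3(1), a tuple $\mathbf a_u$ with $\sum_bu_b\equiv d'\pmod n$ is an answer in $D_{d'}$ but not in $D_d$. Hence $0\le N_d<N_{d'}<p$, which contradicts the congruence. ∎

**Remark C.5.** The compilation of [1, Theorem 5.15] writes a zero-ary result on every row-id of a relation. The proof also excludes this output format for $q_{\rm proj}$. Add one fact on fresh values to every $D_d$. This raises every count by one. The row-id of the new fact is a fixed element and forms a class of its own, as does each fresh value, so the congruence applies to the embedding stored there.

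## D Proofs for Section 6

*Proof of Theorem 6.1.* The query $q_k$ has width $k+1$, so the upper bound is Proposition 3.2(1).

Suppose that a gated $k$-ary ReLU NRP computes $\forall q_k$ with an order and built-in relations. Take $P$ from Lemma C.3 and put $X=[n]^{k+1}$. For $z_1,\dots,z_P\subseteq X$, define $D(z)$ by
$$\begin{aligned}U_1=\dots=U_{k+1}&=[n],\\ S&=\{(v,(v,p)):v\in[n],\ p\in[P]\},\\ R&=\{(u_1,\dots,u_k,(u_{k+1},p)):p\in[P],\ u\in z_p\}.\end{aligned}$$
The active domain is always $[n]\cup([n]\times[P])$. Give it a fixed order, so that the built-in relations do not depend on $z$. The presence of each $R$-fact depends on one $z_p$. The family is therefore local of size $O(n)$.

The answers of $q_k$ are exactly the points of $z_1\cup\dots\cup z_P$, so the program accepts iff $\mathrm{Cover}_X(z)=1$. Lemmas C.1 and C.3 now give
$$\Omega(n^{k+1})\le\log_2\|\mathrm{Cover}_X\|\le O(n^k\log\log n),$$
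which fails for large $n$. ∎
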